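\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A short proof of consistency for Fr\'echet regressograms\\ with data-driven partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regressograms predict a metric space valued output by taking Fr\'echet means in the cells of a data-driven partition. The main theorem of Capitaine, Bigot, Thi\'ebaut and Genuer states that, under six assumptions, they are almost surely consistent for the global risk and for the point risk. In this paper, both questions are settled with one elementary lemma, which is proved in full. Global consistency is obtained under only three of the six assumptions, for any distribution of the data. The pointwise assertion turns out to be false as stated. We prove it under a corrected cell volume condition, which is exactly the original one when the partitions are nonrandom. Finally, two counterexamples show that neither part of the correction can be dropped.
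\end{abstract}

\section{Introduction}

Regression trees cut the input space into cells, with the help of the data, and average the outputs in each cell. When the outputs lie in a metric space, the average can be replaced by a Fr\'echet mean. This leads to the Fr\'echet trees and forests of \citet{cbtg}, whose Theorem~1 asserts that the underlying regressogram is almost surely consistent, both at each point and in global risk.

Their proof splits the error at a point into four terms. It relies on a deviation inequality for partitions, Bernstein's inequality, covering numbers at a vanishing scale and estimates on ratios of densities, and it then integrates the pointwise result. It also has a gap: Bernstein's inequality is applied to variables that all involve the same data-driven cell, and so need not be independent.

For real outputs, the global and pointwise problems have been treated with separate tools. On the global side, \citet{nobel} proved $L^2$ consistency of data-driven regressograms, building on the combinatorial approach of \citet{ln}. On the pointwise side, \citet{bps} gave deviation bounds for cells in a Vapnik--Chervonenkis class, while \citet{olshen} and \citet{ckt} showed that trees can be pointwise inconsistent. For metric space valued outputs, the regression target is that of \citet{pm}. Pointwise consistency of forests was studied by \citet{qyz} and \citet{bs}, and \citet{ck} built a universally consistent predictor of a different kind.

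One could approach the theorem by applying the results of \citet{nobel} and \citet{bps} to the real outputs $d^2(Y,a)$, with $a$ in a finite net. The work would then lie in those results: a uniform law of large numbers for piecewise constant functions in the first, and a noise bound together with a comparison of empirical and true cell masses in the second.

This paper makes two contributions. The first is a direct proof that needs none of these tools. It never estimates a conditional risk, and only compares two fixed outputs $a$ and $b$. On a union of cells where the prediction is close to $a$, the data nearly prefer $a$ to $b$, and Lemma~\ref{lem} transfers this preference to the distribution. One cell then gives pointwise consistency, and the cells meeting a compact set give global consistency. The ingredients of the lemma are known. The exchange with a second sample goes back to \citet{vc}. Absorbing the variance in a negative drift is the offset device of \citet{lrs} and \citet{zh}, and symmetrization inside an exponential moment is used for instance by \citet{krv} and \citet{portier}. The count of unions of cells is that of \citet{ln}.

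The second contribution is a correction. The global assertion of \citet{cbtg} is proved at full strength, and in fact under fewer assumptions. Their pointwise assertion is \emph{not} proved as stated, because it is false: under all six assumptions, it can fail at every point. The version proved here contains their statement for nonrandom partitions, where the independence used in their proof does hold, and it also covers data-driven partitions.

The results are stated in Section~\ref{sec:theory}, the counterexamples are given in Section~\ref{sec:counter}, and Section~\ref{sec:discussion} concludes. The whole consistency proof is in Appendix~\ref{app}.

\section{Theory}\label{sec:theory}

\subsection{Problem}

Let $\X$ be a Borel subset of $\mathbb{R}^p$, and let $\Vol$ denote Lebesgue measure on $\X$. Let $(\Y,d)$ be a totally bounded metric space. This covers the spaces with finite diameter and finite doubling dimension considered by \citet{cbtg}, since repeated halving covers such a space with finitely many balls of any given radius.

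Let $(X,Y)$ be a random pair in $\X\times\Y$, and let $\mu$ be the law of $X$. The point risk and the global risk are
\[
r(x,y)=\E\left[d^2(Y,y)\mid X=x\right],\qquad
R(\phi)=\E\left[d^2(Y,\phi(X))\right]=\int r(x,\phi(x))\,\mu(dx).
\]
Here $r$ is computed from a fixed regular conditional law of $Y$, which exists on the compact completion of $\Y$. When a joint density is assumed, we take the conditional law that it defines. We put $R^*=\inf_\phi R(\phi)$, over measurable $\phi:\X\to\Y$, so that $R^*=R(\phi^*)$ for any Bayes mapping $\phi^*$.

\subsection{Family of partitions}

Let $Z_i=(X_i,Y_i)$, $i\geq1$, be independent copies of $(X,Y)$, and let $\mathcal{L}_n=(Z_1,\dots,Z_n)$. A partitioning rule turns $\mathcal{L}_n$ into a Borel partition $\pi_n$ of $\X$, in which the cell of $x$ is written $\pi_n[x]$. Let $\Pi_n$ be the family of partitions that the rule can produce. We write $\mathcal{C}(\Pi_n)$ for their largest number of cells, and $\Delta_n^*(\Pi_n)$ for the largest number of distinct partitions that they induce on $n$ points.

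\begin{definition}[Shatter coefficient]
For a class $\mathcal{B}$ of subsets of $\X$, $s_n(\mathcal{B})$ is the maximum over $x_1,\dots,x_n\in\X$ of the number of distinct traces $B\cap\{x_1,\dots,x_n\}$, $B\in\mathcal{B}$.
\end{definition}

Two classes will be used. The first is $\{\pi[x]:\pi\in\Pi_n\}$, the class of possible cells of a point $x$, and its shatter coefficient is denoted $s_n[x]$. The second is the class $\mathcal{U}_n$ of all sets that are a union of cells of one partition in $\Pi_n$. A trace of such a set is a union of blocks of an induced partition, hence
\begin{equation}\label{eq:count}
s_n(\mathcal{U}_n)\leq 2^{\mathcal{C}(\Pi_n)}\Delta_n^*(\Pi_n).
\end{equation}

\subsection{Fr\'echet regressogram}

The Fr\'echet regressogram $T_n$ is constant on each cell of $\pi_n$ and satisfies
\begin{equation}\label{eq:est}
T_n(x)\in\argmin_{y\in\Y}\sum_{i=1}^n d^2(Y_i,y)\,\ind\{X_i\in\pi_n[x]\}.
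\end{equation}
As in \citet{cbtg}, we suppose that minimizers exist, and we take for granted that the objects built from $\pi_n$ and $T_n$ are jointly measurable in the point and the sample. Minimizers need not be unique, and the value in a cell without observations is arbitrary. The excess point risk is
\[
e_n(x)=r(x,T_n(x))-\inf_{y\in\Y}r(x,y).
\]

With $\mathcal{V}_n[x]=\E\Vol(\pi_n[x])$, the assumptions of \citet{cbtg} are the following.
\begin{enumerate}
\item[\textbf{P1.}] The pair $(X,Y)$ has a bounded, uniformly continuous density $\rho$, with marginal $\rho_X\geq\rho_{\min}>0$.
\item[\textbf{P2.}] $\mathcal{C}(\Pi_n)/n\to0$.
\item[\textbf{P3.}] $\log\Delta_n^*(\Pi_n)/n\to0$.
\item[\textbf{P4.}] $\log\mathcal{V}_n[x]/n\to0$.
\item[\textbf{P5.}] $n\mathcal{V}_n[x]/\log n\to\infty$.
\item[\textbf{P6.}] $\diam(\pi_n[x])\to0$ almost surely.
\end{enumerate}
We read P1 as it is used in that paper. The lower bound holds on $\X$, for example on $[0,1]$, since it cannot hold on all of $\mathbb{R}^p$. The density is relative to $\Vol\otimes\nu$ for a reference measure $\nu$ on $\Y$, and $\rho_X=\int\rho(\cdot,y)\,\nu(dy)$ is continuous, which is automatic when $\nu$ is finite.

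The original theorem claims that P1--P6 imply both $e_n(x)\to0$ and $R(T_n)\to R^*$ almost surely. For the first claim, we replace P5 by
\begin{enumerate}
\item[\textbf{P5$'$.}] $n\Vol(\pi_n[x])/\log(n\,s_n[x])\to\infty$ almost surely.
\end{enumerate}
If the partitions are nonrandom, then $s_n[x]=1$ and P5$'$ is exactly P5. If the cells are axis-parallel boxes, chosen from the data in any way, then $s_n[x]\leq(n+1)^{2p}$ and P5$'$ is P5 with the volume in place of its expectation.

The following lemma is the only deviation bound that we need.

\begin{lemma}\label{lem}
Suppose that $\diam(\Y)\leq1$. Fix $0<\epsilon\leq1/2$ and $a,b\in\Y$, and put
\[
g_{ab}(u)=r(u,a)-r(u,b)-2\epsilon .
\]
For each $n$, let $B_n$ be a union of cells of $\pi_n$, chosen as a function of $\mathcal{L}_n$, that always belongs to a nonrandom class $\mathcal{B}_n$. Then almost surely, for all large $n$,
\[
d(T_n(\cdot),a)\leq\epsilon/2\ \text{ on }B_n
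\quad\Longrightarrow\quad
\int_{B_n}g_{ab}\,d\mu\leq\frac{16\log(n\,s_n(\mathcal{B}_n))}{n\epsilon}.
\]
\end{lemma}

Both forms of consistency follow from it.

\begin{theorem}\label{thm}
Let $(\Y,d)$ be totally bounded.
\begin{enumerate}
\item[(i)] Assume P2, P3, and P6 for $\mu$-almost every $x$. Then, whatever the law of $(X,Y)$,
\[
\lim_{n\to\infty}R(T_n)=R^*\qquad\text{a.s.}
\]
\item[(ii)] Assume P1, and let $x\in\X$ satisfy P5$\,'$ and P6. Then
\[
\lim_{n\to\infty}r(x,T_n(x))=\inf_{y\in\Y}r(x,y)\qquad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}, which also proves Lemma~\ref{lem}.
\end{proof}

\subsection{Fr\'echet purely uniformly random trees}

Take $\X=[0,1]$, and let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. The predictor $FPURT_n$ is the Fr\'echet regressogram on the intervals cut out by $U_1,\dots,U_{k_n}$. Corollary~1 of \citet{cbtg} states its global consistency under P1, when $k_n\to\infty$ and $k_n=o(n/\log n)$. Neither the density nor the logarithm is needed.

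\begin{corollary}
If $\Y$ is totally bounded, $k_n\to\infty$ and $k_n/n\to0$, then $R(FPURT_n)\to R^*$ almost surely, whatever the law of $(X,Y)$.
\end{corollary}

\begin{proof}
Condition on the sequence $(U_j)$, which is almost surely dense in $[0,1]$. The partitions are then nonrandom, with $\mathcal{C}(\Pi_n)\leq k_n+1$ and $\Delta_n^*(\Pi_n)=1$, and the length of their longest cell tends to zero. Theorem~\ref{thm}(i) applies.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Condition P5$'$ differs from P5 in two ways: it involves $s_n[x]$, and it uses the actual volume. We give one scenario for each difference.

In both, $X$ and $Y$ are independent and uniform on $\X=\Y=[0,1]$, with the usual distance. Thus P1 holds with $\rho=1$, Fr\'echet means are ordinary means, and $e_n(x)=(T_n(x)-1/2)^2$. Put $k=\lfloor\sqrt n\rfloor$ and $m=2k+1$, and let $I_0,\dots,I_{m-1}$ be the partition of $[0,1]$ into consecutive intervals of length $1/m$. Each rule splits at most one of these intervals into two cells, so P2 and P6 hold.

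\subsection{First scenario, large but irregular cells}

Let $J_n=I_{n-k^2}$, which sweeps $[0,1]$ as $n$ runs from $k^2$ to $k^2+2k$. Let
\[
D_n=\{X_i:\ i\leq n,\ X_i\in J_n,\ Y_i>1/4\}.
\]
If $1\leq|D_n|\leq k$, the rule splits $J_n$ into $D_n$ and $J_n\setminus D_n$.

\begin{proposition}\label{prop1}
For every $x\in[0,1]$, this rule satisfies P1--P6 and $\Vol(\pi_n[x])=1/m$ almost surely, yet $\limsup_n e_n(x)\geq1/16$ almost surely.
\end{proposition}

\begin{proof}
The partition induced on $n$ points is determined by a subset of at most $k$ of them. Hence $\Delta_n^*(\Pi_n)\leq(n+1)^k$, which gives P3. Almost surely the $X_i$ are distinct and different from $x$. Then $\Vol(\pi_n[x])=1/m$, which gives P4 and P5.

Since $n/m\leq k/2+1$,
\[
\Prob(|D_n|>k)\leq2^{-k}\,\E\,2^{|D_n|}\leq2^{-k}(1+1/m)^n\leq e\,(\sqrt e/2)^k .
\]
The probability that no observation falls in $J_n\times[0,1/4]$ is at most $e^{-n/(4m)}$. Both bounds are summable in $n$. So almost surely, for all large $n$, the set $J_n\setminus D_n$ is a cell that contains observations, all with outputs at most $1/4$. Therefore $T_n(x)\leq1/4$ for all large $n$ such that $x\in J_n$, and there are infinitely many such $n$.
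\end{proof}

The indices $n$ with $x\in J_n$ are nonrandom, so even convergence in probability fails at every point. A sweeping construction was also used by \citet{olshen}, to make the bias of a tree diverge.

\subsection{Second scenario, intervals that are occasionally small}

If $X_n<\min(1/m,X_1,\dots,X_{n-1})$, the rule now splits $I_0$ into $[0,X_n]$ and $I_0\setminus[0,X_n]$.

\begin{proposition}
This rule satisfies P1--P6 at every point and all its cells are intervals, yet $\limsup_n e_n(0)=1/4$ almost surely.
\end{proposition}

\begin{proof}
We have $\Delta_n^*(\Pi_n)\leq n+1$. A split has probability at most $1/n$, so $(1-1/n)/m\leq\mathcal{V}_n[x]\leq1/m$. This gives P3--P5.

Almost surely, $\min_{i\leq n}X_i$ is positive for all $n$, and it is smaller than $1/m$ for all large $n$ because $\sum_n(1-1/m)^n<\infty$. Hence splits occur infinitely often. At each of these times $T_n(0)=Y_n$. The times depend only on the inputs, so the corresponding outputs are independent and uniform, and the claim follows.
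\end{proof}

\section{Discussion}\label{sec:discussion}

The consistency of Fr\'echet regressograms has been reduced to one comparison between two outputs on a union of cells. For the global risk, no density and no lower bound on the cell volumes are required, and the doubling dimension plays no role beyond total boundedness.

Proposition~\ref{prop1} also shows that the original strategy, which integrates a pointwise limit, cannot be completed under P1--P6. In that example the prediction is poor on a set whose mass tends to zero but which returns to each point infinitely often. Finally, our results take the shrinking of the cells as an assumption. We do not address whether it holds for the greedy splits used in practice.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

After rescaling $d$, we may assume that $\diam(\Y)\leq1$. The triangle inequality then gives, for all $y,a,a'\in\Y$ and $u\in\X$,
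\begin{equation}\label{eq:lip}
|d^2(y,a)-d^2(y,a')|\leq2d(a,a'),\qquad |r(u,a)-r(u,a')|\leq2d(a,a').
\end{equation}

\paragraph{Proof of Lemma~\ref{lem}.}
Write $s_n=s_n(\mathcal{B}_n)$, $\lambda=\epsilon/8$ and $h(y)=d^2(y,a)-d^2(y,b)-\epsilon$. If $d(T_n(\cdot),a)\leq\epsilon/2$ on $B_n$, then \eqref{eq:lip}, followed by \eqref{eq:est} in each cell of $B_n$, gives
\[
\sum_{i:X_i\in B_n}h(Y_i)\leq\sum_{i:X_i\in B_n}\left(d^2(Y_i,T_n(X_i))-d^2(Y_i,b)\right)\leq0 .
\]
It is therefore enough to show that almost surely, for all large $n$,
\begin{equation}\label{eq:goal}
W_n:=n\int_{B_n}g_{ab}\,d\mu-\sum_{i:X_i\in B_n}h(Y_i)\leq\frac{2\log(ns_n)}{\lambda}.
\end{equation}

For a set $B$ and two points $z=(x,y)$ and $z'=(x',y')$, put
\[
w_B(z,z')=(h(y')-\epsilon)\ind_B(x')-h(y)\ind_B(x).
\]
Then $w_B(z,z')=t-\epsilon q/2$ and $w_B(z',z)=-t-\epsilon q/2$, where
\[
q=\ind_B(x)+\ind_B(x'),\qquad t=(h(y')-\epsilon/2)\ind_B(x')-(h(y)-\epsilon/2)\ind_B(x).
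\]
Since $|h-\epsilon/2|\leq2$ and $q\leq2$, we have $t^2\leq4q^2\leq8q$. The inequality $\cosh v\leq e^{v^2/2}$ yields
\begin{equation}\label{eq:pair}
\tfrac12\left(e^{\lambda w_B(z,z')}+e^{\lambda w_B(z',z)}\right)=e^{-\lambda\epsilon q/2}\cosh(\lambda t)\leq e^{-\lambda\epsilon q/2+4\lambda^2q}=1 .
\end{equation}

Let $(Z_1',\dots,Z_n')$ be an independent copy of $\mathcal{L}_n$, and let $S(B)=\sum_{i=1}^n w_B(Z_i,Z_i')$. Then $W_n=\E[S(B_n)\mid\mathcal{L}_n]$, and we claim that
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda W_n}\leq\E\,e^{\lambda S(B_n)}\leq s_n^2 .
\end{equation}
The first inequality is Jensen's. For the second, exchanging $Z_i$ and $Z_i'$ for any set of indices preserves the joint law. So it suffices to fix the $2n$ observations and bound the average of $e^{\lambda S(B_n)}$ over the $2^n$ exchanges. Now $S(B)$ depends on $B$ only through its trace on the $2n$ inputs, and $\mathcal{B}_n$ has at most $s_n^2$ such traces. After any exchange, $e^{\lambda S(B_n)}$ is at most the sum of $e^{\lambda S(B)}$ over this same list of traces. For each fixed trace, the average of $e^{\lambda S(B)}$ is a product of $n$ factors of the form \eqref{eq:pair}, hence at most $1$. This proves \eqref{eq:mgf}.

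By Markov's inequality, \eqref{eq:goal} fails with probability at most $n^{-2}$, and the Borel--Cantelli lemma concludes. \qed

\paragraph{Rounding.}
Fix $0<\epsilon\leq1/2$ and a finite ordered set $N\subset\Y$ such that every point of $\Y$ is within $\epsilon/2$ of $N$. Let $a_n(u)$ be the first element of $N$ within $\epsilon/2$ of $T_n(u)$. The map $a_n$ is constant on cells, and by \eqref{eq:lip},
\begin{equation}\label{eq:round}
0\leq e_n(u)\leq r(u,a_n(u))-\min_{b\in N}r(u,b)+2\epsilon=4\epsilon+\max_{b\in N}g_{a_n(u)\,b}(u).
\end{equation}

\paragraph{Proof of (i).}
Fix $a,b\in N$, let $G_{ab}=\{g_{ab}>\epsilon\}$, and let $F\subset G_{ab}$ be compact. Let $B_n\in\mathcal{U}_n$ be the union of the cells that meet $F$ and on which $a_n=a$, so that $B_n\cap F=F\cap\{a_n=a\}$.

If $u\in B_n\setminus F$, then $\diam(\pi_n[u])\geq\dist(u,F)>0$. By P6 and Fubini's theorem, almost surely $\diam(\pi_n[u])\to0$ for $\mu$-almost every $u$. Hence $\mu(B_n\setminus F)\to0$ almost surely, by dominated convergence. As $g_{ab}\geq-2$, Lemma~\ref{lem} gives almost surely, for large $n$,
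\[
\epsilon\,\mu(F\cap\{a_n=a\})\leq\int_{B_n}g_{ab}\,d\mu+2\mu(B_n\setminus F)\leq\frac{16\log(n\,s_n(\mathcal{U}_n))}{n\epsilon}+2\mu(B_n\setminus F).
\]
The right-hand side tends to zero by \eqref{eq:count}, P2 and P3. By inner regularity of $\mu$, we may let $F$ run through a sequence with $\mu(G_{ab}\setminus F)\to0$. Thus $\mu(G_{ab}\cap\{a_n=a\})\to0$ almost surely.

By \eqref{eq:round}, $e_n\leq5\epsilon$ outside these finitely many sets, and $e_n\leq1$ everywhere. Since $R^*\geq\int\inf_y r(u,y)\,\mu(du)$, we obtain
\[
0\leq R(T_n)-R^*\leq\int e_n\,d\mu\leq5\epsilon+o(1)\qquad\text{a.s.}
\]
Letting $\epsilon\to0$ along a sequence proves (i).

\paragraph{Proof of (ii).}
Under P1, Scheff\'e's lemma shows that $u\mapsto\rho(u,\cdot)/\rho_X(u)$ is continuous in $L^1(\nu)$, so each $g_{ab}$ is continuous. Apply Lemma~\ref{lem} to $B_n=\pi_n[x]$ and to each of the finitely many pairs $a,b\in N$. Then divide by $\mu(B_n)\geq\rho_{\min}\Vol(\pi_n[x])$, which is eventually positive by P5$'$. Almost surely, for large $n$, for $a=a_n(x)$ and every $b\in N$,
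\[
\inf_{u\in\pi_n[x]}g_{ab}(u)\leq\frac{16\log(n\,s_n[x])}{\epsilon\,\rho_{\min}\,n\Vol(\pi_n[x])}.
\]
The right-hand side tends to zero by P5$'$. By P6 and continuity, the left-hand side is $g_{ab}(x)+o(1)$, uniformly in $a,b\in N$. Hence \eqref{eq:round} gives $\limsup_n e_n(x)\leq4\epsilon$ almost surely. Letting $\epsilon\to0$ along a sequence proves (ii). \qed

\end{document}
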